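# Projection-free Bandit Convex Optimization with $\sqrt T$ Regret and Polylogarithmically Many Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit convex optimization over a set in $\mathbb R^n$ that is accessible only through a linear optimization oracle. Garber and Kretzu obtained $O(T^{3/4})$ expected regret over $T$ rounds with $O(T)$ oracle calls in expectation. We give a polynomial-time algorithm with regret $\tilde O(n^{3/2}\sqrt T)$, both in expectation and with high probability, that makes $\tilde O(n^4)$ oracle calls *over the entire run*. The regret matches, up to logarithmic factors, the best bound known under unrestricted access to the set. The number of calls is polylogarithmic in $T$, whereas the known algorithms with this regret access the set on every round. No Lipschitz or smoothness assumption is needed.

## 1 INTRODUCTION

Two restrictions often arise together in online learning. In *bandit convex optimization* (BCO), the learner sees only the loss of the point it played. In *projection-free* learning, it can minimize linear functions over the feasible set but cannot afford to project onto it. An algorithm facing both restrictions is judged by its regret and by its number of linear optimization steps.

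Chen, Zhang and Karbasi [8] obtained regret $O(T^{4/5})$ with $T$ such steps. Garber and Kretzu [11] grouped the rounds into blocks and reduced the regret to $O(T^{3/4})$, with $O(T)$ steps in expectation. Among bounds that are uniform in the dimension, this tradeoff is now known to be optimal even with full information [1, 23, 27].

Much smaller regret is possible if polynomial dependence on the dimension is allowed. Bakhtiari, Jamieson, Lattimore and Ratliff [3] proved a bound of $\tilde O(n^{3/2}\sqrt T)$, solving two constrained quadratic programs per round. He and Zhang [16] reached the same rate with at most two evaluations of the gauge of the set per round. Simulating these evaluations by a cutting-plane method would take $\tilde O(nT)$ linear optimization steps. Must the work spent on the feasible set grow polynomially with the horizon?

We show that it need not: regret $\tilde O(n^{3/2}\sqrt T)$ is attainable with $\tilde O(n^4)$ linear optimization steps in total. See Table 1. To our knowledge, $\tilde O(\sqrt T)$ regret with polylogarithmically many calls was not previously known for adversarial losses over general convex sets, even with full information.

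**Table 1.** Regret and total access to the feasible set. Logarithmic factors, preprocessing, and parameters other than $n$ and $T$ are omitted.

| METHOD | FEEDBACK | ORACLE COMPLEXITY | REGRET |
|---|---|---|---|
| Flaxman et al. [9] | Bandit | $T$ projections | $\sqrt n\,T^{3/4}$ |
| Hazan and Kale [13] | Full | $T$ linear opt. steps | $T^{3/4}$ |
| Chen et al. [8] | Bandit | $T$ linear opt. steps | $nT^{4/5}$ |
| Garber and Kretzu [11] | Bandit | $T$ linear opt. steps | $\sqrt n\,T^{3/4}$ |
| Bakhtiari et al. [3] | Bandit | $T$ quadratic programs | $n^{3/2}\sqrt T$ |
| He and Zhang [16] | Bandit | $T$ gauge evaluations | $n^{3/2}\sqrt T$ |
| This work (Thm. 1) | Bandit | $n^4$ linear opt. steps | $n^{3/2}\sqrt T$ |

Both bounds of [11] are improved once $T\ge n^4$, up to logarithmic factors. We claim no improvement for shorter horizons, and our logarithmic factors are large and unoptimized. As in [11], the adversary is oblivious and the feedback is exact. The results of [3, 16] also cover adaptive adversaries and noise.

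Our algorithm works in blocks whose lengths depend on the observations. For each block it draws a few points from a Gaussian, certifies their feasibility, and plays only those points. Three ideas make this sufficient.

1. A block ends early only when the cumulative losses of its points have visibly separated. We show that either a multi-armed bandit algorithm has profited from the separation, or the loss has noticeable curvature. Many such blocks therefore force *negative* regret.
2. The Gaussian receives one Newton update per block, computed from a sample of its Gibbs reweighting by the block's loss. This sample has Gaussian tails however steep the loss is, and infeasible points simply receive weight zero.
3. Negative regret pays for a restart in which the required separation is doubled. This can happen only $O(\log T)$ times.

### 1.1 Additional Related Work

**Projection-free Methods.** Online Frank-Wolfe is due to Hazan and Kale [13]. Regret of order $T^{2/3}$ is known for smooth losses with full information [15] and for strongly convex losses [12]. Mhammedi [21] used the gauge to replace projections by membership queries. For *linear* bandits, oracle-efficient $\tilde O(\sqrt T)$ algorithms appear in [17, 26], and [17] needs only polylogarithmically many calls when the losses are stochastic.

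Aggarwal [1] shows that $Q<T^2$ calls force regret $\Omega(T/Q^{1/4})$ on a body of dimension $O(\sqrt Q\log Q)$. Thus $\tilde\Omega(n^2)$ calls are necessary for regret sublinear in $T$, and polynomial dependence on $n$ in our oracle bound is unavoidable. We leave open the gap between $n^2$ and $n^4$.

**Bandit Convex Optimization.** The first polynomial-time algorithm with $\tilde O(\mathrm{poly}(n)\sqrt T)$ regret was given in [7]. Our outer loop belongs to the family of Gaussian online Newton methods [18, 10, 3]. Restarting after negative regret comes from [14, 7, 24].

Our Lemma 2 is a counterpart, for Gibbs measures, of the "regret switching" lemma of [3]. Applying it at the minimizer of the cumulative quadratic model is also their strategy. An unconstrained center and a scalar restart test appear in [16], which also credits [22] with the rate $n^{3/2}\sqrt T$. What is new here is the block procedure, and the proof that $\tilde O(n^3)$ Newton updates suffice for any horizon.

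## 2 PRELIMINARIES

### 2.1 Bandit Convex Optimization And Assumptions

The feasible set $\mathcal K\subset\mathbb R^n$ is compact and convex, with $r\mathcal B\subseteq\mathcal K\subseteq R\mathcal B$, where $\mathcal B$ is the Euclidean unit ball. An oracle returns a minimizer over $\mathcal K$ of any given linear function.

The losses $f_1,\dots,f_T:\mathcal K\to[-M,M]$ are continuous, convex, and fixed in advance. The learner knows $T,r,R,M$. On round $t$ it plays $y_t\in\mathcal K$ and observes $f_t(y_t)$. Its regret is
$$\mathcal R_T=\sum_{t=1}^T\big(f_t(y_t)-f_t(x^*)\big),\qquad x^*\in\arg\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
The regret of any subset of the rounds is measured against this same deterministic point $x^*$.

Except in the statement of Theorem 1, we rescale so that $R=1$ and the losses take values in $[0,1]$. Real arithmetic, elementary functions, random draws, and playing a stored point have unit cost.

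### 2.2 Additional Notation And Definitions

We write $\|x\|_P^2=x^\top Px$ and denote the standard Gaussian measure by $\gamma$. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants.

Let $L$ be the smallest multiple of $200$ with $L\ge C_0\log(2nTR/r)$. The absolute constant $C_0$ is sufficiently large and is chosen last, so no other constant depends on it. A quantity is *negligible* if it is at most $e^{-cL}$. Negligibility is preserved by square roots and by multiplication by a fixed polynomial in $n,T,1/r,L$.

**Definition 1.** A function $\Phi:\mathbb R^d\to(-\infty,\infty]$ is a *potential* if it is continuous and convex on a compact convex set with nonempty interior, and is $+\infty$ elsewhere. Its *Gibbs measure* is the probability measure $\pi_\Phi\propto e^{-\Phi}\gamma$. We set
$$\mathbf m_\Phi=\mathbb E_{\pi_\Phi}\zeta,\qquad \mathbf H_\Phi=I-\mathrm{Cov}(\pi_\Phi),\qquad \Gamma_\Phi=\mathbb E_{\pi_\Phi}\Phi+\operatorname{tr}\mathbf H_\Phi .$$

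We use the following standard facts.

* **(F1)** For convex $\Phi$, we have $0\preceq\mathbf H_\Phi\preceq I$ and $\mathbb E_{\pi_\Phi}e^{\langle u,\zeta-\mathbf m_\Phi\rangle}\le e^{\|u\|^2/2}$. This is the Brascamp-Lieb inequality [5], applied to $\pi_\Phi$ and to its linear tilts.
* **(F2)** If $\nu$ is Gaussian and $A$ is convex, then $t\mapsto\nu(tA)$ is log-concave on $t>0$. If $A$ is also symmetric and $\gamma(A)\ge0.9$, then $\gamma(tA)\ge1-9^{-(t+1)/2}$ for $t\ge1$ [4].
* **(F3)** Given $L$ independent copies of an extended-real random variable, except with negligible probability the empirical frequency of every interval is within $0.001$ of its probability [20].

### 2.3 Basic Algorithmic Ingredients

#### 2.3.1 Gauges From Linear Optimization

The gauge of $\mathcal K$ is $p(x)=\inf\{t>0:x\in t\mathcal K\}$. Set $\varepsilon=e^{-L}$. The following reduction is standard.

**Lemma 1.** With $O(nL)$ oracle calls and $\mathrm{poly}(n,L)$ further operations, one can deterministically compute $\hat p(x)\in[p(x),(1+\varepsilon)p(x)]$.

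*Proof.* By homogeneity, assume $\|x\|=1$. Let $h_{\mathcal K}$ be the support function of $\mathcal K$. By duality,
$$1/p(x)=\min\{h_{\mathcal K}(\theta):\langle\theta,x\rangle=1\}\in[r,1],$$
and every minimizer has norm at most $1/r$. The function $h_{\mathcal K}$ is $1$-Lipschitz, and one oracle call gives its value and a subgradient.

Vaidya's method [25] (see also [19]) minimizes a convex $1$-Lipschitz function over a ball of radius $D$, in dimension at most $n$, to accuracy $\alpha$. It uses $O(n\log(nD/\alpha))$ such queries and polynomial time. Take $D=1/r$ and $\alpha=\varepsilon r$. We obtain a value $w\in[1/p(x),(1+\varepsilon)/p(x)]$ and return $(1+\varepsilon)/w$. ∎

#### 2.3.2 Multi-armed Bandits

With $k$ arms, horizon $K$ and losses in $[0,1]$, Exp3.P has regret $O(\sqrt{Kk\log(k/\alpha)})$ with probability at least $1-\alpha$ [2, 6]. We use it with $k\le L+1$ and $\alpha=e^{-L}$, which gives regret $O(L\sqrt K)$. Padding with zero losses extends the bound to any shorter fixed sequence.

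## 3 ALGORITHM AND ANALYSIS

Algorithm 1 maintains a Gaussian $\mathcal N(\mu,P^{-1})$. Let $S$ be the Cholesky factor of $P$, so that $P=S^\top S$. An *arm* is a vector $\zeta=(z,z')\in\mathbb R^{2n}$, which represents the two points
$$x^1(\zeta)=\mu+S^{-1}z,\qquad x^2(\zeta)=\mu+S^{-1}z'.$$
We use pairs because the difference of two samples gives a covariance estimate without knowledge of their mean. We write $p(\zeta)=\max_kp(x^k(\zeta))$, and similarly $\hat p(\zeta)$.

Algorithm 2 plays one block and returns one arm. Its *test arms* decide when the block ends. Its *sampling arms* are the proposals in a rejection sampler. If too many test arms are infeasible, it returns a sample without playing any round.

The parameters are
$$
\begin{gathered}
\rho=nL^3,\qquad \eta=\frac1\rho,\qquad \lambda=\frac1{L\rho},\qquad J=L\rho^3,\qquad K=\Big\lceil \frac T{\rho^3}\Big\rceil,\\
a=\frac1L,\qquad q=\frac1{L^4},\qquad b_\ell=\frac{2^{1-\ell}}{L^2\sqrt K},\qquad \Lambda=\Big(\frac{\rho^2T}{r}\Big)^2 .
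\end{gathered}\tag{1}
$$
To *abort* means to play the origin on all remaining rounds.

---

**Algorithm 1: Block Bandit Newton Method**

For phases $\ell=1,\dots,\lceil\log_2T\rceil+1$, set $\mu_1=0$, $P_1=I$ and $\hat V_1(y)=\|y\|^2$. Then, for $j=1,\dots,J$:

1. Run Algorithm 2 on $(\mu_j,P_j,b_\ell)$ to obtain an arm $(Z,Z')$. Abort if $\|(Z,Z')\|^2>nL$.
2. Set $\hat g_j=-S_j^\top Z$ and $\hat H_j=S_j^\top\big(I-\tfrac12(Z-Z')(Z-Z')^\top\big)S_j$.
3. Update
$$P_{j+1}=P_j+\eta\lambda\hat H_j,\qquad \mu_{j+1}=\mu_j-\eta P_{j+1}^{-1}\hat g_j,$$
$$\hat V_{j+1}(y)=\hat V_j(y)+\eta\lambda(y-\mu_j)^\top\hat H_j(y-\mu_j).$$
4. Stop if all $T$ rounds have been played. Abort if $\|P_{j+1}\|>\Lambda$ or $\|\mu_{j+1}\|>\Lambda$.
5. If $j=J$ or $\hat V_{j+1}(\mu_{j+1})>\rho^2$, the phase is *complete*. Begin the next phase, or abort if there is none.

---

**Algorithm 2: One Block**, on input $(\mu,P,b)$

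1. Set $\zeta_0=0$. Draw test arms $\zeta_1,\dots,\zeta_L$ and sampling arms $\zeta_{L+1},\dots,\zeta_{2L}$ independently from $\gamma$. Compute every $\hat p(\zeta_i)$. Let $\omega$ be the $(L/200)$-th largest of these values among the test arms.
2. *(Cut.)* If $\omega>1$, return the first sampling arm with $\hat p(\zeta_i)\le\omega$, or abort if there is none.
3. *(Play.)* Otherwise, abort if $\hat p(\zeta_0)>1$. Give arm $i$ the score $Y_i=0$ if $\hat p(\zeta_i)\le1$, and $Y_i=\infty$ if not. Start Exp3.P on the arms $0\le i\le L$ of finite score.
4. On each round, draw a fair coin $k\in\{1,2\}$ and an independent label. The label equals each of $0,\dots,2L$ with probability $q$, and equals $\star$ otherwise.
   * If the label is $\star$, let Exp3.P choose $i$, play $x^k(\zeta_i)$, and report the loss to Exp3.P.
   * If the label is $i$ and $Y_i<\infty$, play $x^k(\zeta_i)$, observe its loss $f$, and add $-\log(1-bf)$ to $Y_i$. If now $Y_i-Y_0>L$, *retire* the arm by setting $Y_i=\infty$.
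   * If the label is $i$ and $Y_i=\infty$, play $\mu$.
5. End the block when at least $L/200$ test arms have $|Y_i-Y_0|>a$, or after $K$ rounds, or at the horizon.
6. Accept each sampling arm independently with probability $\min\{1,e^{Y_0-Y_i-1}\}$. Return the first accepted arm, or abort if there is none.

---

Since $\eta\lambda nL\le1/2$, every executed update satisfies
$$\tfrac12P_j\preceq P_{j+1}\preceq2P_j,\qquad \|\hat g_j\|_{P_{j+1}^{-1}}^2\le2nL.\tag{2}$$
In particular, all the matrices $P_j$ are positive definite.

**Theorem 1 (Main theorem).** *Run Algorithm 1 with the parameters (1), where $L=\Theta(\log(2nTR/r))$. On every run, it plays only points of $\mathcal K$, makes*
$$O(n^4L^{13})$$
*calls to the linear optimization oracle, and performs $O(LT)+\mathrm{poly}(n,L)$ other operations. With probability at least $1-1/T$,*
$$\mathcal R_T=O\big(Mn^{3/2}L^{10}\sqrt T\big),$$
*and the same bound holds for $\mathbb E[\mathcal R_T]$.*

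*In addition, the algorithm can be scheduled to make at most one oracle call per round, at an additive cost of $O(Mn^4L^{13})$ in the regret.*

### 3.1 Analysis

We first prove three lemmas on Gibbs measures. We then analyze a single block, a single phase, and finally the whole run. Within phase $\ell$, write
$$b=b_\ell,\qquad \beta=qb,\qquad \sigma=L^{-3/2},\qquad \psi(f)=-\log(1-bf).$$
The function $\psi$ is convex and increasing. For $f\in[0,1]$,
$$bf\le\psi(f)\le bf+b^2,\qquad b\sqrt{KL}\le\sigma,\qquad Kb^2\le L^{-4}.\tag{3}$$

The first lemma shows that the mean and covariance of a Gibbs measure give a family of affine lower bounds on its potential.

**Lemma 2.** *For every potential $\Phi$, every $y\in\mathbb R^d$, and every $u$ with $\|u\|\le L^{-1/2}$,*
$$\Phi(y)\ge\Gamma_\Phi+\langle\mathbf H_\Phi u-\mathbf m_\Phi,y\rangle-4\operatorname{tr}\mathbf H_\Phi-Ce^{-L/16}(1+\|y\|).$$

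*Proof.* We drop the subscripts and take expectations under $\pi_\Phi$. The Moreau envelopes of $\Phi$ increase to $\Phi$ and are bounded below by $\min\Phi$. By dominated convergence, their values of $\mathbf m,\mathbf H,\Gamma$ converge to those of $\Phi$. It therefore suffices to treat a finite convex $\Phi$ with Lipschitz gradient.

Integration by parts gives $\mathbb E[\varphi\nabla\Phi]=\mathbb E[\nabla\varphi-\varphi\zeta]$ for Lipschitz $\varphi$. In particular, $\mathbb E\nabla\Phi=-\mathbf m$ and $\mathbb E\langle\nabla\Phi,\zeta-\mathbf m\rangle=\operatorname{tr}\mathbf H$. Let
$$B_y(\zeta)=\Phi(y)-\Phi(\zeta)-\langle\nabla\Phi(\zeta),y-\zeta\rangle\ge0.$$
Then
$$\mathbb EB_y=\Phi(y)-\mathbb E\Phi+\langle\mathbf m,y-\mathbf m\rangle+\operatorname{tr}\mathbf H,$$
and Jensen's inequality gives $\mathbb EB_{\mathbf m}\le\operatorname{tr}\mathbf H$.

Let $\xi=\langle u,\zeta-\mathbf m\rangle$, let $\bar\xi$ be $\xi$ clipped to $[-\frac12,\frac12]$, and put $\varphi=\bar\xi-\mathbb E\bar\xi$. Then $\mathbb E[\varphi\nabla\Phi]=\mathbf Hu+w$, where
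$$w=-u\Pr(|\xi|\ge\tfrac12)+\mathbb E[(\xi-\bar\xi)(\zeta-\mathbf m)].$$
By (F1) and Cauchy-Schwarz,
$$\|w\|\le2e^{-L/8}+\big(\mathbb E(\xi-\bar\xi)^2\big)^{1/2}\le Ce^{-L/16}.$$
Since $\mathbb E\varphi=0$ and $|\varphi|\le1$,
$$\langle\mathbf Hu+w,y-\mathbf m\rangle=\mathbb E[\varphi(B_{\mathbf m}-B_y)]\le\mathbb EB_{\mathbf m}+\mathbb EB_y .$$
Rearranging gives
$$\Phi(y)\ge\mathbb E\Phi+\langle\mathbf Hu+w-\mathbf m,y\rangle-2\operatorname{tr}\mathbf H+\|\mathbf m\|^2-\langle\mathbf Hu+w,\mathbf m\rangle.$$
The last two terms sum to at least $-\frac14\|\mathbf Hu+w\|^2\ge-\operatorname{tr}\mathbf H-\|w\|$. Substituting $\mathbb E\Phi=\Gamma-\operatorname{tr}\mathbf H$ finishes the proof. ∎

The next lemma is the source of negative regret. If a potential varies at scale $a$, then either $\Gamma_\Phi$ is at least of order $a$, or many points beat the center by that order.

**Lemma 3.** *Let $\Phi$ be a potential with $\Phi(0)=0$ and $\gamma(|\Phi|\le2a)\ge0.99$.*

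1. *Subgradients of $\Phi$ at $0$ exist, and each has norm at most $a$.*
2. *$\Gamma_\Phi\ge-a^2$.*
3. *If also $\gamma(|\Phi|>a/2)\ge0.001$, then $\Gamma_\Phi\ge ca$ or $\gamma(\Phi\le-a/20)\ge0.1$.*

*Proof.* The domain of $\Phi$ has measure above $1/2$, so it contains $0$ in its interior, and a subgradient $v$ exists. Since $\Phi\ge\langle v,\cdot\rangle$, we have $\gamma(\langle v,\zeta\rangle>2a)\le0.01$. This forces $\|v\|\le a$ and proves part 1.

Put $D=\Phi-\langle v,\cdot\rangle\ge0$ and $\nu=\mathcal N(-v,I)$. Then $\pi_\Phi\propto e^{-D}\nu$, and $\nu$ is within total variation distance $a$ of $\gamma$. The sets $A_s=\{D\le s\}$, for $s\ge0$, are convex and contain $0$. Hence
$$N(t):=\int e^{-D(\zeta/t)}\,d\nu(\zeta)=\int_0^\infty e^{-s}\nu(tA_s)\,ds$$
is nondecreasing in $t$. Substituting $\zeta=tw$ in the first integral and differentiating gives
$$\frac{N'(1)}{N(1)}=d-\mathbb E_{\pi_\Phi}\langle\zeta+v,\zeta\rangle=\operatorname{tr}\mathbf H_\Phi-\|\mathbf m_\Phi\|^2-\langle v,\mathbf m_\Phi\rangle.$$
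As $N(1)\le1$, it follows that
$$\Gamma_\Phi=\mathbb E_{\pi_\Phi}D+\frac{N'(1)}{N(1)}+\|\mathbf m_\Phi+v\|^2-\|v\|^2\ \ge\ \mathbb E_{\pi_\Phi}D+N'(1)-a^2.\tag{4}$$
This proves part 2.

For part 3, let $s_0=a/100$. Suppose first that $\gamma(D>s_0)<0.0005$. Then $\gamma(|\langle v,\zeta\rangle|>0.49a)\ge0.0005$, which forces $\|v\|\ge a/10$. Consequently
$$\gamma(\Phi\le-a/20)\ge\gamma(\langle v,\zeta\rangle\le-a/10)-0.0005\ge0.1.$$

Otherwise, $\nu(A_{s_0})\le0.9996$. The hypothesis and part 1 also give $\nu(A_{6a})\ge0.98$. There are two cases.

*Case 1: $\nu(A_{s_0/2})\le0.97$.* Then $\mathbb E_{\pi_\Phi}D\ge0.01\,e^{-6a}s_0/2\ge ca$.

*Case 2: $\nu(A_{s_0/2})>0.97$.* Fix $s\in[s_0/2,s_0]$. The set $A_s\cap(-A_s)$ has $\gamma$-measure at least $0.9$. By (F2), $\nu(9A_s)\ge0.9998$. Log-concavity then shows that the right derivative of $t\mapsto\nu(tA_s)$ at $1$ is at least $\frac{0.97}8\log\frac{0.9998}{0.9996}$. Integrating over $s$ and applying Fatou's lemma gives $N'(1)\ge ca$.

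In both cases (4) yields $\Gamma_\Phi\ge ca$, because $a$ is sufficiently small. ∎

Only one point of an arm can be played on a given round. This couples the two halves of the returned arm, and the next lemma shows that the coupling is harmless.

**Lemma 4.** *Let $\mathcal D\subset\mathbb R^n$ be a convex body, and let $\phi_s:\mathcal D\to[0,1]$ be at most $K$ continuous convex functions. Consider the potential*
$$\Phi(z,z')=\mathrm{const}+\sum_s\psi\Big(\frac{\phi_s(z)+\phi_s(z')}2\Big)\quad\text{on }\mathcal D\times\mathcal D.$$
*For $(Z,Z')\sim\pi_\Phi$, put $m=\mathbb EZ$ and $H^\circ=I-\frac12\mathbb E(Z-Z')(Z-Z')^\top$. Then $\mathbf m_\Phi=(m,m)$, $0\preceq H^\circ\preceq I$, and*
$$\mathbf H_\Phi(u,-u)=(H^\circ u,-H^\circ u),\qquad \operatorname{tr}\mathbf H_\Phi\le2\operatorname{tr}H^\circ+O(Kb^2).$$

*Proof.* The pair $(Z,Z')$ is exchangeable. Hence the two means agree, the matrix $X=\mathrm{Cov}(Z,Z')$ is symmetric, and $H^\circ=I-\mathrm{Cov}(Z)+X$. This gives the formula for $\mathbf H_\Phi(u,-u)$, and (F1) gives the bounds on $H^\circ$. Since $\operatorname{tr}\mathbf H_\Phi=2\operatorname{tr}H^\circ-2\operatorname{tr}X$, it remains to bound $\operatorname{tr}X$.

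Let $h_s=\frac{b\phi_s/2}{1-b\phi_s/2}\in[0,b]$. We have
$$1-\tfrac b2\phi_s(z)-\tfrac b2\phi_s(z')=\big(1-\tfrac b2\phi_s(z)\big)\big(1-\tfrac b2\phi_s(z')\big)\big(1-h_s(z)h_s(z')\big).$$
Thus $\pi_\Phi\propto w\cdot(\pi_0\otimes\pi_0)$, where $\pi_0$ is the Gibbs measure of $\sum_s\psi(\phi_s/2)$ on $\mathcal D$ and
$$w=\prod_s\big(1-h_s(z)h_s(z')\big)\in[1-Kb^2,1].$$

Let $\mathbb E_0$ denote expectation under $\pi_0\otimes\pi_0$, and let $m_0=\mathbb E_0Z$. By (F1), $\|\mathbb E_0[h\,(Z-m_0)]\|^2\le\mathbb E_0h^2$ for every bounded $h$. Taking $h=w-1$ gives $\|m-m_0\|=O(Kb^2)$. Expanding $w$ over subsets $A$ of the indices gives
$$\big|\mathbb E_0[w\langle Z-m_0,Z'-m_0\rangle]\big|\le\sum_{A\ne\emptyset}\Big\|\mathbb E_0\Big[(Z-m_0)\prod_{s\in A}h_s(Z)\Big]\Big\|^2\le(1+b^2)^K-1.$$
Therefore $|\operatorname{tr}X|=\big|\mathbb E\langle Z-m_0,Z'-m_0\rangle-\|m-m_0\|^2\big|=O(Kb^2)$. ∎

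We now analyze one call of Algorithm 2. For the analysis, the labels and coins of all $K$ potential rounds are drawn in advance. Let $\mathcal G$ consist of the test arms, all the labels, and the coins of the rounds labeled $0,\dots,L$. It determines the length of the block. The *record* of the call is $\mathcal G$ together with the index of the returned arm, if any.

A call is *productive* if it is a cut, or if its block ends with at least $L/200$ test arms satisfying $|Y_i-Y_0|>a$.

**Lemma 5.** *Condition on the history before a call with $\|\mu\|,\|P\|\le\Lambda$. Except with negligible probability, the record is good, in the following sense. The call does not abort, and the record determines a number $U$ and a potential $\Phi$ of the form in Lemma 4 that satisfy (a) and (b).*

*(a) Given the record, the law of the output is within negligible total variation distance of $\pi_\Phi$. Moreover, $\|\mathbf m_\Phi\|=O(1)$ and $\pi_\Phi(\|\zeta\|^2>nL)$ is negligible.*

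*(b) Put $g=-S^\top m$, $H=S^\top H^\circ S$ and*
$$A(x,y)=\langle g+\lambda H(y-\mu),\,x-\mu\rangle.$$
*Whenever $\|y-\mu\|_P\le10\rho$,*
$$A(x,y)\le10nT\qquad\text{for all }x\in\mathcal K,\tag{5}$$
$$U\le-A(x^*,y)+8\operatorname{tr}(P^{-1}H)+C\sigma-ca\,\mathbf 1\{\text{productive}\}.\tag{6}$$

*Finally, except with negligible probability, the regret of the block is at most $2U/\beta$.*

*Proof.* Write $z_x=S(x-\mu)$. We first note that
$$\gamma\big(t<p(\zeta)\le(1+\varepsilon)t\big)\ \text{ is negligible, uniformly in }t>0.\tag{7}$$
Indeed, this probability is at most the total variation distance between the Gaussian vector $(x^1(\zeta),x^2(\zeta))$ and its multiple by $1/(1+\varepsilon)$. By Pinsker's inequality, that distance is $O(\varepsilon(\sqrt n+\|\mu\|_P))$.

We will construct $U$ and a potential $\Phi$ that meets the hypothesis of Lemma 3, such that
$$\Phi(z_x,0)\le T\quad(x\in\mathcal K),\qquad U+\Phi(z_{x^*},0)-\Gamma_\Phi\le C\sigma-ca\,\mathbf 1\{\text{productive}\}.\tag{8}$$

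*Step 1: cuts.* Let $U=0$, and let $\Phi$ equal $0$ on $\{p\le\omega\}$ and $\infty$ elsewhere. By (F3), except with negligible probability, $\gamma(\hat p>\omega)\le0.006$ and $\gamma(\hat p\ge\omega)\ge0.004$. Together with (7), this gives
$$0.003\le\gamma(\Phi=\infty)\le0.006.$$
The domain of $\Phi$ thus contains $0$. Since $\omega>1$, it contains $(z_x,0)$ for every $x\in\mathcal K$. As $\Phi\ge0$, Lemma 3(3) gives $\Gamma_\Phi\ge ca$, and (8) follows.

The probability that no sampling arm qualifies is negligible. Given the record, the output has law $\gamma$ conditioned on $\{\hat p\le\omega\}$. By (7), this is within negligible distance of $\pi_\Phi$. No round is played, so the regret is zero.

*Step 2: a typical event for played blocks.* Let $\mathcal C=\{\zeta:p(\zeta)\le1\}$. If $\gamma(\mathcal C)<0.99$, then by (F3) the call is a cut except with negligible probability. We may therefore assume $\gamma(\mathcal C)\ge0.99$.

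The set $\mathcal C$ then contains the unit ball, since otherwise it would lie in a half-space of measure below $0.85$. As $\varepsilon\|\mu\|_P\le1$, we get $(1+\varepsilon)\mu\in\mathcal K$, and so $\hat p(\zeta_0)\le1$.

Number the potential rounds $s=1,\dots,K$, with zero losses beyond the horizon. Let $I_s$ and $k_s$ be their labels and coins, and let $\tau$ be the length of the block. For $\zeta\in\mathcal C$, let $\bar f_s(\zeta)=\frac12\sum_{k=1}^2f_s(x^k(\zeta))$, and define
$$
\begin{aligned}
F_t(\zeta)&=\beta\sum_{s\le t}\big(\bar f_s(\zeta)-\bar f_s(0)\big),&
\kappa_{i,t}&=\sum_{s\le t:\,I_s=i}\psi(\bar f_s(0)),\\
\Phi_{i,t}(\zeta)&=\sum_{s\le t:\,I_s=i}\psi(\bar f_s(\zeta))-\kappa_{i,t},&
Y_{i,t}&=\sum_{s\le t:\,I_s=i}\psi\big(f_s(x^{k_s}(\zeta_i))\big).
\end{aligned}
$$
For arms outside $\mathcal C$, the quantities $F_t,\Phi_{i,t},Y_{i,t}$ are $+\infty$. For an arm with $\hat p(\zeta_i)\le1$, the number $Y_{i,t}$ is its score with retirement ignored.

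Fix a subgradient of each $\bar f_s$ at $0$, and let $v_t$ be $\beta$ times the sum of the first $t$ of them. Put $\chi=\min_{0\le i\le L}F_\tau(\zeta_i)\le0$. Let $\mathcal E$ be the event that the following hold for all $t\le K$ and all $i$.

* **(E1)** The conclusion of (F3) holds for the values of $F_t$ on the test arms.
* **(E2)** $|\langle v_t,\zeta_i\rangle|\le\sqrt L\|v_t\|$, and $\zeta_i\in\mathcal C$ implies $\hat p(\zeta_i)\le1$.
* **(E3)** The differences $Y_{0,t}-\kappa_{i,t}$ and $(\Phi_{i,t}-F_t)(z_{x^*},0)$ are at most $C\sigma$ in absolute value. If $\zeta_i\in\mathcal C$, so are $(\Phi_{i,t}-F_t)(\zeta_i)$ and $Y_{i,t}-Y_{0,t}-F_t(\zeta_i)$.
* **(E4)** If the block is played, then $\beta\sum_{s\le\tau:\,I_s=\star}(f_s(y_s)-f_s(\mu))\le\chi/2+C\sigma$.

The complement of $\mathcal E$ has negligible probability. Item (E1) is (F3). Item (E2) follows from Gaussian tails and (7). Item (E3) follows from (3) and Hoeffding's inequality, conditionally on the arms.

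For (E4), condition on all arms, labels and coins. This fixes $\tau$ and the loss table of Exp3.P, whose regret is then $O(L\sqrt K)$. Moreover, by Hoeffding's inequality, for each of its arms and each $t$,
$$\beta\sum_{s\le t:\,I_s=\star}\big(f_s(x^{k_s}(\zeta_i))-f_s(\mu)\big)\le\big(1-(2L+1)q\big)F_t(\zeta_i)+C\sigma .$$
Both statements fail with negligible probability. Now use $\beta L\sqrt K\le\sigma$ and $(2L+1)q\le1/2$.

*Step 3: consequences of $\mathcal E$ for a played block.* For $0\le t<\tau$, more than a $0.995$ fraction of the test arms have scores within $a$ of $Y_0$. Also, $|F_{t+1}-F_t|\le\beta$ on $\mathcal C$. By (E1) and (E3),
$$\gamma(|F_t|\le1.5a)\ge0.994\qquad\text{for all }t\le\tau.\tag{9}$$
Lemma 3(1) gives $\|v_t\|\le a$ for these $t$. By convexity and (E2), every arm in $\mathcal C$ satisfies
$$F_\tau(\zeta_i)\ge-a\sqrt L,\qquad F_\tau(\zeta_i)\ge F_t(\zeta_i)-2a\sqrt L\quad(t\le\tau).$$
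Hence, by (E3),
$$Y_{i,\tau}-Y_{0,\tau}\ge-1\ \text{ for all arms},\qquad Y_{i,\tau}-Y_{0,\tau}\ge L-1\ \text{ for retired arms}.\tag{10}$$
Thus every test arm whose final score has $|Y_i-Y_0|>a$ satisfies $|F_\tau(\zeta_i)|>0.75a$. This includes retired and infeasible arms. By (E1),
$$\gamma(|F_\tau|>0.75a)\ge0.004\qquad\text{if the call is productive}.\tag{11}$$

We next bound the regret. Consider the rounds on which an arm $i\ge1$ is played through its own label, and let $t$ be the last of them. By (3), (E3) and the retirement rule, summing over these rounds gives
$$b\sum_s\big(f_s(y_s)-f_s(\mu)\big)\le Y_{i,t}-\kappa_{i,t}+Kb^2\le L+1.$$
Multiplying by $q$ and summing over $i$ gives at most $2qL(L+1)\le\sigma$. On all other rounds not labeled $\star$, the point played is $\mu$. Finally,
$$\beta\sum_{s\le\tau}\big(f_s(x^*)-f_s(\mu)\big)=2F_\tau(z_{x^*},0).$$
Together with (E4), this bounds the regret of the block by $2U/\beta$, where
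$$U:=\chi/4-F_\tau(z_{x^*},0)+C\sigma .$$
This number is determined by $\mathcal G$.

*Step 4: the potential of a played block.* By Markov's inequality, $\Pr(\mathcal E^c\mid\mathcal G)$ is negligible outside a negligible set of values of $\mathcal G$. Fix a value outside that set. Every consequence of $\mathcal E$ that depends only on $\mathcal G$ then holds, including (9) and (11).

Let $i$ be a sampling arm, and write $\Phi_i=\Phi_{i,\tau}$. This potential is determined by $\mathcal G$, while $\zeta_i$ is independent of $\mathcal G$. So (E3) implies that $|\Phi_i-F_\tau|\le C\sigma$ on $\mathcal C$, outside a set of negligible $\gamma$-measure. Since $\sigma=a/\sqrt L$, (9) shows that $\Phi_i$ meets the hypothesis of Lemma 3. In particular, $\chi/4-\Gamma_{\Phi_i}\le a^2$.

If the call is productive, (11) lets us apply Lemma 3(3). Either $\Gamma_{\Phi_i}\ge ca$, or $\gamma(F_\tau\le-a/40)\ge0.09$. In the latter case (E1) gives $\chi\le-a/40$. In all cases,
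$$\chi/4-\Gamma_{\Phi_i}\le a^2-ca\,\mathbf 1\{\text{productive}\}.$$
With (E3) and $\Phi_i(z_x,0)\le2bK\le T$, this proves (8) for each $\Phi_i$. We take $\Phi=\Phi_i$ for the returned index $i$.

*Step 5: the law of the output.* Let $\alpha_i$ be the acceptance probability of sampling arm $i$, and let $W_i=\exp(Y_{0,\tau}-Y_{i,\tau}-1)$. The coins of the rounds labeled $i$ are independent of $\mathcal G$, and $e^{-\psi(f)}=1-bf$ is affine in $f$. Therefore
$$\mathbb E[W_i\mid\mathcal G,\zeta_i]=e^{Y_{0,\tau}-\kappa_{i,\tau}-1}\,e^{-\Phi_i(\zeta_i)}.\tag{12}$$
Each factor $1-bf$ has mean at least $1/2$ and variance at most $b^2/4$, so
$$\mathbb E[W_i^2\mid\mathcal G,\zeta_i]\le(1+b^2)^K\,\mathbb E[W_i\mid\mathcal G,\zeta_i]^2.$$
Lemma 3(1) gives $\int e^{-2\Phi_i}d\gamma\le e^{2a^2}$, and the hypothesis of that lemma gives $\int e^{-\Phi_i}d\gamma\ge0.99e^{-2a}$. Using (E3), we conclude that $\mathbb E[W_i^2\mid\mathcal G]=O(1)$ and $\mathbb E[W_i\mid\mathcal G]\ge1/3$.

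On $\mathcal E$, (10) gives $|\alpha_i-W_i|\le e^{-L}$. Applying Cauchy-Schwarz on $\mathcal E^c$, we find that $\mathbb E[|\alpha_i-W_i|\mid\mathcal G]$ is negligible. So arm $i$ is accepted with probability at least $1/4$. By (12), its law given acceptance is within negligible distance of $\pi_{\Phi_i}$.

Given $\mathcal G$, the pairs consisting of a sampling arm and its acceptance decision are independent. Hence some arm is accepted except with probability $(3/4)^L$, and the rejection of earlier arms does not affect the law of the returned one. This proves the first claim of (a).

*Step 6: conclusion for both kinds of call.* As in Step 5, Lemma 3 shows that $d\pi_\Phi/d\gamma$ has second moment $O(1)$ under $\gamma$. Since $\gamma(\|\zeta\|^2>nL)\le2^ne^{-nL/4}$, Cauchy-Schwarz gives the remaining claims of (a).

For (b), let $u=\lambda S(y-\mu)$, so that $\|(u,-u)\|\le10\sqrt2/L\le L^{-1/2}$. Apply Lemma 2 at the point $(z_x,0)$ with the vector $(u,-u)$, and then apply Lemma 4. For every $x\in\mathcal K$, the error term of Lemma 2 is negligible, and we obtain
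$$A(x,y)=\langle H^\circ u-m,z_x\rangle\le\Phi(z_x,0)-\Gamma_\Phi+8\operatorname{tr}H^\circ+C\sigma.$$
Since $\operatorname{tr}H^\circ=\operatorname{tr}(P^{-1}H)\le n$ and $\Gamma_\Phi\ge-a^2$, both (5) and (6) follow from (8). ∎

The state of Algorithm 1, including the current round, is a function of the past records and outputs. Define the *ideal process* by drawing the output exactly from $\pi_\Phi$ after each good record, and stopping at the first record that is not good. There are only $O(JL)$ calls. By Lemma 5(a), the real and ideal sequences of records and outputs can be coupled to agree except with negligible probability.

In the next lemma, $U_i,g_i,H_i,A_i$ denote the objects of Lemma 5 for call $i$ of a phase.

**Lemma 6.** *Except with negligible probability, a phase of the ideal process does not abort before it is complete, and after each of its updates*
$$\sum_iU_i\le C\rho^3/\sqrt L,$$
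*where the sum is over the calls of the phase so far. If the phase is complete, then moreover $\sum_iU_i\le-c\rho^3$.*

*Proof.* By Lemma 5, except with negligible probability all records are good and step 1 never aborts. Define
$$V_j(y)=\|y\|^2+\eta\lambda\sum_{i<j}\|y-\mu_i\|_{H_i}^2,\qquad Q_j(y)=\eta\sum_{i<j}\langle g_i,y-\mu_i\rangle+\tfrac12V_j(y).$$
Let $\bar P_j=\nabla^2Q_j=I+\eta\lambda\sum_{i<j}H_i$. Define $\hat Q_j$ in the same way from $\hat g_i$ and $\hat V_j$.

By induction, $\hat Q_j$ has Hessian $P_j$ and minimizer $\mu_j$. By (2),
$$\hat Q_j(\mu_j)=-\frac{\eta^2}2\sum_{i<j}\|\hat g_i\|^2_{P_{i+1}^{-1}}\ge-\eta^2nLJ=-\rho^2/L.\tag{13}$$
Since $H_i\succeq0$, the function $V_j$ is nondecreasing in $j$ and is the squared norm of an affine map. In particular,
$$\big|\sqrt{V_j(y)}-\sqrt{V_j(y')}\big|\le\|y-y'\|_{\bar P_j}\le\sqrt{V_j(y)}+\sqrt{V_j(y')}.\tag{14}$$

*Step 1: concentration.* Let $\Omega_j=\{y:\|y-\mu_i\|_{P_i}\le10\rho\text{ for all }i<j\}$. We claim that, except with negligible probability, for every index $j$ reached in the phase,
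$$|\hat V_j-V_j|\le\delta\rho^2\quad\text{and}\quad|\hat Q_j-Q_j|\le\delta\rho^2\quad\text{on }\Omega_j,\qquad\text{where }\delta=C/\sqrt L.\tag{15}$$
This is trivial for $j=1$. For $j\ge2$ we have $\Omega_j\subseteq10\rho\mathcal B$. Take a $(J\sqrt\Lambda)^{-1}$-net of that ball with at most $e^{nL}$ points, and fix a net point $y$. Consider the two quantities
$$\eta\langle\hat g_i-g_i,y-\mu_i\rangle,\qquad\eta\lambda(y-\mu_i)^\top(\hat H_i-H_i)(y-\mu_i),$$
each multiplied by $\mathbf 1\{\|y-\mu_i\|_{P_i}\le11\rho\}$. Here $\hat g_i,\hat H_i$ are formed from the output before its norm is tested, and both quantities are zero once the phase has ended.

Given the past and record $i$, both quantities have mean zero. By (F1), their subexponential norms are $O(\eta\rho+\eta\lambda\rho^2)=O(1)$. The martingale Bernstein inequality bounds each partial sum by
$$O\big(\sqrt{JnL}+nL\big)=O(\rho^2/\sqrt L)$$
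in absolute value, except with probability $2e^{-2nL}$. Take a union bound over the net and over $j$.

Rounding a point of $\Omega_j$ to the net moves it by at most $1/J$ in each norm $\|\cdot\|_{P_i}$ with $i<j$. This changes each summand by $O(\eta\sqrt{nL}+\eta\lambda nL\rho)/J=O(1/J)$. The claim follows, and we assume (15) from now on.

*Step 2: the current ellipsoid stays in $\Omega_j$.* Let $E_j=\{y:\|y-\mu_j\|_{P_j}\le\rho\}$. We prove by induction that
$$E_j\subseteq\Omega_j,\qquad\tfrac12P_j\preceq\bar P_j\preceq2P_j.\tag{16}$$
This is clear for $j=1$. Suppose it holds up to $j$ and update $j$ is executed. The phase was not complete earlier, so (15) gives $V_i(\mu_i)\le2\rho^2$ for all $i\le j$.

By (2), $\|\mu_{j+1}-\mu_j\|_{P_{j+1}}\le1$. Hence every $y\in E_{j+1}$ has $\|y-\mu_j\|_{P_j}\le2\rho$, and (14) gives $\sqrt{V_j(y)}\le3\sqrt2\rho$. For $i\le j$, using (14) and $V_i\le V_j$,
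$$\|y-\mu_i\|_{P_i}\le\sqrt2\big(\sqrt{V_i(y)}+\sqrt{V_i(\mu_i)}\big)\le8\rho.$$
Thus $E_{j+1}\subseteq\Omega_{j+1}$.

Now let $\|w\|_{P_{j+1}}=\rho$, and take the second difference of $\hat V_{j+1}-V_{j+1}$ at the points $\mu_{j+1}$ and $\mu_{j+1}\pm w$. By (15), $|w^\top(P_{j+1}-\bar P_{j+1})w|\le2\delta\rho^2$. This completes the induction.

*Step 3: summing the affine bounds.* Fix $j$, and let $y^*$ minimize $Q_j$. On the boundary of $E_j$ we have $\hat Q_j=\hat Q_j(\mu_j)+\rho^2/2$, so $Q_j>Q_j(\mu_j)$ there by (15). By convexity, $y^*\in E_j$. Applying (15) again, together with (13), gives
$$\|y^*-\mu_j\|_{P_j}\le2\sqrt\delta\,\rho\le\rho/10,\qquad Q_j(y^*)\ge-C\rho^2/\sqrt L.\tag{17}$$

For $x\in\mathcal K$ and any $y$, direct expansion gives
$$
\begin{aligned}
\eta\sum_{i<j}A_i(x,y)&=\langle\nabla Q_j(y),x-y\rangle+Q_j(y)+\tfrac12V_j(y)-\langle x,y\rangle\\
&\ge\langle\nabla Q_j(y),x-y\rangle+\tfrac14V_j(y)-C\rho^2/\sqrt L .
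\end{aligned}\tag{18}
$$
The inequality uses (17) and $\langle x,y\rangle\le\|y\|\le1+V_j(y)/4$.

The eigenvalues of $\eta\lambda\bar P_i^{-1}H_i$ lie in $[0,1]$, where $t\le2\log(1+t)$. Also, $\bar P_j\preceq4\Lambda I$ by (2) and (16). Therefore
$$\eta\sum_{i<j}\operatorname{tr}(P_i^{-1}H_i)\le\frac4\lambda\log\det\bar P_j\le\frac{4nL}\lambda=\frac{4\rho^2}L.\tag{19}$$

Since $y^*\in\Omega_j$, we may sum (6) at $y=y^*$. Using (18), (19) and $\eta J\sigma=\rho^2/\sqrt L$, we obtain
$$\eta\sum_{i<j}U_i\le\frac{C\rho^2}{\sqrt L}-\frac14V_j(y^*)-c\eta aN_j,\tag{20}$$
where $N_j$ counts the productive calls among the first $j-1$. As $\eta=1/\rho$, this proves the first bound of the lemma.

*Step 4: complete phases.* Suppose that $\hat V_j(\mu_j)>\rho^2$. Then (14)–(17) give
$$\sqrt{V_j(y^*)}\ge\big(\sqrt{1-\delta}-\sqrt2/10\big)\rho\ge\rho/2.$$
Suppose instead that $j-1=J$. An unproductive call lasts $K$ rounds or reaches the horizon, so there are at most $T/K+1\le\rho^3+1$ such calls. Hence $N_j\ge J/2$ and $\eta aN_j\ge\rho^2/2$.

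In either case, the right side of (20) is at most $-c\rho^2$.

*Step 5: the norm test in step 4 of Algorithm 1 never aborts.* Step 2 gives $\|\mu_j\|\le\sqrt{V_{j-1}(\mu_j)}\le3\sqrt2\rho\le\Lambda$ for $j\ge2$.

For $x\in\mathcal K\setminus\{y^*\}$, put
$$y=y^*+\frac\rho2\,\frac{x-y^*}{\|x-y^*\|_{\bar P_j}} .$$
By (16) and (17), $y\in E_j\subseteq\Omega_j$. Moreover,
$$\langle\nabla Q_j(y),x-y\rangle=\tfrac\rho2\big(\|x-y^*\|_{\bar P_j}-\tfrac\rho2\big).$$
By (5), the left side of (18) is at most $10\eta JnT=10L\rho^2nT$. It follows that $\|x-y^*\|_{\bar P_j}\le22L\rho nT$ for all $x\in\mathcal K$. Applying this to $x=\pm rw$ for unit vectors $w$ gives
$$\|P_j\|\le2(22L\rho nT/r)^2\le\Lambda .$$
This completes the proof. ∎

It remains to add up the phases.

*Proof of Theorem 1.* We begin with feasibility and cost. Every point played is the origin or has $p\le\hat p\le1$, so it lies in $\mathcal K$. There are $O(LJ)=O(n^3L^{11})$ calls to Algorithm 2. Each evaluates $O(L)$ gauges, and each gauge takes $O(nL)$ oracle calls by Lemma 1. The total is $O(n^4L^{13})$. The remaining work is $\mathrm{poly}(n,L)$ per block and $O(L)$ per round.

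We turn to the regret. Combine Lemmas 5 and 6, the coupling, and a union bound. With probability at least $1-1/T$, no phase aborts before it is complete, and every phase $\ell$ satisfies
$$\text{regret of phase }\ell\ \le\ \begin{cases}C\rho^3/(\beta_\ell\sqrt L)&\text{always},\\-c\rho^3/\beta_\ell&\text{if the phase is complete},\end{cases}\qquad\text{where }\frac1{\beta_\ell}=2^{\ell-1}L^6\sqrt K.$$
On this event, phase $\lceil\log_2T\rceil+1$ cannot be complete, since its regret would be below $-T$. So the algorithm reaches the horizon without aborting.

Let $\ell$ be the last phase. If $\ell\ge2$, all earlier phases have negative regret, and
$$\mathcal R_T\le\frac{\rho^3}{\beta_\ell}\Big(\frac C{\sqrt L}-\frac c2\Big)\le0.$$
If $\ell=1$ and $T\ge\rho^3$, then $K\le2T/\rho^3$, and
$$\mathcal R_T\le C\rho^3L^{11/2}\sqrt K=O\big(\rho^{3/2}L^{11/2}\sqrt T\big)=O\big(n^{3/2}L^{10}\sqrt T\big).$$
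If $T<\rho^3$, the trivial bound $\mathcal R_T\le T\le\rho^{3/2}\sqrt T$ suffices. The failure event adds at most $1$ to the expectation. Undoing the normalization multiplies the regret by $2M$.

Finally, we limit the algorithm to one oracle call per round. Precede each block, including each cut, by a fixed number $O(nL^2)$ of idle rounds. On these rounds, play the origin and make the oracle calls of that block one at a time.

The first round of each block is still determined before its arms are drawn. The analysis used only that $x^*$ is a fixed point of $\mathcal K$, so it bounds the regret of the non-idle rounds exactly as before. There are $O(n^4L^{13})$ idle rounds, and each costs at most $2M$. ∎

## References

[1] V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

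[3] A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

[4] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

[5] H. Brascamp, E. Lieb. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 1976.

[6] S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*, 2012.

[7] S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. *J. ACM*, 2021.

[8] L. Chen, M. Zhang, A. Karbasi. Projection-free bandit convex optimization. *AISTATS*, 2019.

[9] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

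[10] H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.

[11] D. Garber, B. Kretzu. Improved regret bounds for projection-free bandit convex optimization. *AISTATS*, 2020. arXiv:1910.03374.

[12] D. Garber, B. Kretzu. Revisiting projection-free online learning: the strongly convex case. *AISTATS*, 2021.

[13] E. Hazan, S. Kale. Projection-free online learning. *ICML*, 2012.

[14] E. Hazan, Y. Li. An optimal algorithm for bandit convex optimization. arXiv preprint, 2016.

[15] E. Hazan, E. Minasyan. Faster projection-free online learning. *COLT*, 2020.

[16] L. He, L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.

[17] S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura, K. Kawarabayashi. Oracle-efficient algorithms for online linear optimization with bandit feedback. *NeurIPS*, 2019.

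[18] T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. *COLT*, 2023.

[19] Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.

[20] P. Massart. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.*, 1990.

[21] Z. Mhammedi. Efficient projection-free online convex optimization with membership oracle. *COLT*, 2022.

[22] mt0-svg. Optimal regret for adversarial bandit convex optimisation in polynomial time. Zenodo, 2026. Cited as reported in [16].

[23] M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.

[24] A. Suggala, P. Ravikumar, P. Netrapalli. Efficient bandit convex optimization: beyond linear losses. *COLT*, 2021.

[25] P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.*, 1996.

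[26] C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.

[27] J. Weibel, P. Gaillard, W. Koolen, A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
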